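# Honest Inference in Ultra High Dimensional Regression with Unknown Endogenous Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Liao (2011) studied sparse regressions in which the important covariates are exogenous and the others need not be. We ask how accurately a linear combination $\alpha^T\beta$ can be inferred in the linear version of their model when no minimal signal strength is assumed. We assume exponential tails, a design covariance $\Sigma$ bounded from below, an over-identification condition with known constants, and $n\gtrsim s^2\log^2p+\log^5p$. Root-$n$ inference, which debiasing delivers under full exogeneity, is then impossible in general. For every well-conditioned Gaussian design, the minimax length of a confidence interval is $n^{-1/2}$ times the largest $\ell_1$ norm of the least squares weights on $s$ covariates, up to logarithmic factors in $p$ and $s$. If $\Sigma^{-1}\alpha$ is also sparse, the best length that an honest interval can attain on the exogenous submodel is of exact order $\|\Sigma^{-1}\alpha\|_{4/3}/\sqrt n$. Over all designs, with $p\ge s^3$, the minimax rate for one coefficient is $\sqrt{s\log p/n}$, the same as for the whole vector. We construct intervals that attain these bounds without external instruments.

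**Keywords:** Endogenous covariates, Bad controls, Focused GMM, Oracle property, Honest confidence interval, Minimax rate

## 1 Introduction

Empirical studies increasingly draw their regressors from large databases assembled for other purposes. A researcher may be willing to assume that the few variables in the structural equation are exogenous. It is much harder to vouch for the thousands of others.

**Example 1.1** (Bad controls). The effect of a training program on wages is estimated with controls selected from administrative records. Some are confounders and must be included. Others, such as savings, respond to wage shocks and must be excluded. The researcher does not know which are which.

**Example 1.2** (Combined effects). A policy moves many regressors at once, by amounts $\alpha_j$, so its effect is $\alpha^T\beta$. Some of these regressors predict the response only through their correlation with the error, and should contribute nothing.

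Both examples fit the model of Fan and Liao (2011, 2014):
$$y=\mathbf x^T\beta+\epsilon,\qquad E(\epsilon\mid\mathbf x_S)=0,\qquad S=\operatorname{supp}(\beta),\quad |S|\le s.\tag{1.1}$$
Here $\mathbf x\in\mathbb R^p$, and $p$ may far exceed the sample size $n$. They showed that penalized least squares fails when unimportant covariates are endogenous. They proposed a GMM criterion that uses only the moment conditions of the selected covariates, and derived the oracle property for a local minimizer. This includes root-$n$ asymptotic normality of linear combinations of the coefficients.

That result requires every nonzero coefficient to lie well above the noise level. Intervals based on consistent selection are not uniformly valid without such a condition (Leeb and Pötscher (2005)). Under full exogeneity the condition was later removed by debiasing and double selection (Zhang and Zhang (2014), van de Geer et al. (2014), Javanmard and Montanari (2014), Belloni, Chernozhukov and Hansen (2014)). A single coefficient then has honest intervals of length $n^{-1/2}$ once $n\gtrsim s^2\log^2p$; see Cai and Guo (2017).

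Can the oracle's inference be reproduced in the same way when unimportant covariates may be endogenous? We show that in general it cannot, and we quantify the loss. Let $\Sigma=E\mathbf x\mathbf x^T$. For an index set $T$, let $w(T)=\Sigma_{TT}^{-1}\alpha_T$, extended by zeros, and put
$$\Gamma=\max_{|T|\le s}\|w(T)\|_1.$$
In a well-conditioned design the oracle's interval for $\theta=\alpha^T\beta$ has length of order $\|w(S)\|_2/\sqrt n$. Under the assumptions of Section 2 we prove three results.

1. **The minimax length is governed by the $\ell_1$ norm.** There is an honest interval of length $O(\Gamma\sqrt{\log p/n})$. For every well-conditioned Gaussian design, even a known one, no procedure improves on $\Gamma/(\sqrt n\log^{5/2}s)$ by more than a constant.

2. **Guarding against absent endogeneity costs the $\ell_{4/3}$ norm.** Take such a design with $\Sigma^{-1}\alpha$ sparse. The best length that an honest interval can have on the exogenous submodel is of order $\|\Sigma^{-1}\alpha\|_{4/3}/\sqrt n$, with no logarithmic gap.

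3. **In the worst case debiasing gains nothing.** Over all designs, if $p\ge s^3$, the minimax rate for the coefficient of one exogenous covariate is exactly $\sqrt{s\log p/n}$.

For a treatment with about $s$ equally relevant controls, the $\ell_2$, $\ell_{4/3}$ and $\ell_1$ norms have orders $1$, $s^{1/4}$ and $s^{1/2}$. The loss is not caused by weak identification, since the whole vector $\beta$ can still be estimated at the exogenous rate. It arises because a confounder with coefficient near $n^{-1/2}$ cannot be distinguished from a bad control of similar strength. Each mistake is small, but the biases can all have the same sign.

Hünermund, Louw and Caspi (2023) documented the sensitivity of double machine learning to bad controls. Gautier and Rose (2011) and Gold, Lederer and Tao (2020) treat many endogenous regressors using external instruments, and Guo (2023) allows some instruments to be locally invalid. Armstrong and Kolesár (2021) widen intervals to cover a prespecified amount of misspecification. Our intervals are bias-aware in their sense, but the over-identifying moments supply the bias bound. Zhao (2026) studies the price of honesty caused by weak edges after causal discovery. Fan, Fang, Gu and Zhang (2024) and Gu et al. (2025) study estimation and computation for an analogue of (1.1) with several environments. To our knowledge, minimax inference in (1.1) has not been studied.

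Several of our tools are classical. Sign mixtures, sparse mixtures and weighted chi-square statistics come from minimax testing (Ingster and Suslina (2003)). Fourth-root limits to adaptation go back to Li (1989). Moment-matching priors follow Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Wu and Yang (2019). The main technical obstacle is that, in a correlated design, changing the status of one covariate changes the endogeneity of all the others. We handle this by a fixed point argument (Lemma C.4).

Section 2 states the assumptions. Section 3 constructs the intervals, and Section 4 gives the lower bounds. Section 5 treats Example 1.1, and Section 6 concludes. All proofs are in the appendices.

We write $\|u\|_\Sigma^2=u^T\Sigma u$, $|u|_0$ for the number of nonzero components of $u$, $e_j$ for the $j$th unit vector, and $|I|$ for the length of an interval. For a random variable, $\|Z\|_{\psi_1}=\sup_{q\ge1}\|Z\|_{L^q}/q$. Throughout, $\delta=\sqrt{\log p/n}$.

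## 2 Model and Over-identification

We observe $n$ independent copies of $(y,\mathbf x)$. Fix $\tau>0$, a level $\gamma\in(0,0.1]$, and a constant $K$ larger than a suitable absolute constant.

**Assumption 2.1.** *Model (1.1) holds, and*

*(i) $Ex_j=0$, $Ex_j^2=1$ and $\lambda_{\min}(\Sigma)\ge1/K$;*

*(ii) $\|y\|_{\psi_1}\le K$, and $\|u^T\mathbf x\|_{\psi_1}\le K\|u\|_\Sigma$ for all $u$.*

As in Remark 3.1 of Fan and Liao (2011), squares of the covariates provide the over-identifying moments. Define
$$v_j=x_j^2-1,\qquad g_j=Ex_j\epsilon,\qquad h_j=Ev_jy.$$

**Assumption 2.2.** *One of the following holds.*

*(J) For every $b\ne0$ with $|b|_0\le s$,*
$$\max_{j:b_j\ne0}|g_j|\le\tau\max_{j:b_j\neq0}\big(|Ex_j(y-\mathbf x^Tb)|+|Ev_j(y-\mathbf x^Tb)|\big).$$

*(M) $h_j=0$ for $j\in S$, and $|g_j|\le\tau|h_j|$ for all $j$.*

The joint condition (J) says that a model containing an endogenous covariate violates its own moment conditions by a proportional amount. It holds automatically if all covariates are exogenous, and it resembles the identification condition of Fan, Fang, Gu and Zhang (2024).

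The marginal condition (M) says that endogeneity can be seen one covariate at a time. Its first part holds whenever $\mathbf x_S$ and $-\mathbf x_S$ have the same distribution. Neither condition limits the number of endogenous covariates.

Let $\mathcal P_J$ and $\mathcal P_M$ be the two resulting classes of distributions.

**Lemma 2.1.** *In each class, the distribution determines $\beta$. If $\mathbf x$ and $-\mathbf x$ have the same distribution, then (J) and (M) are equivalent.*

**Example 2.1.** In Design 1 of Fan and Liao (2011), $z$ and $\epsilon$ are independent Gaussians, $\mathbf x_S=z_S$, and $x_j=(z_j+5)(\epsilon+1)$ for $j\notin S$. After standardization, $g_j=5/\sqrt{27}$ and $h_j=\{2+10\operatorname{Cov}(z_j,z_S^T\beta_S)\}/27\ge2/27$ for $j\notin S$. This design belongs to $\mathcal P_M$ with $\tau=13$ and a constant $K$ free of $p$.

An interval $I$ is *honest* on a class $\mathcal P$ if $P(\theta\in I)\ge1-\gamma$ for all $P\in\mathcal P$. We treat $s$, $K$ and $\tau$ as known. Constants $c,C,C_0$ and tuning constants $\kappa_i$ depend only on $(K,\tau,\gamma)$ unless stated otherwise. **All results below assume** $2\le s\le p$ and, for a sufficiently large $C_0$,
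$$n\ge C_0(s^2\log^2p+\log^5p).\tag{2.1}$$

## 3 Focused Confidence Intervals

Split the sample into halves. Let $\hat E,\hat\Sigma$ denote averages and the Gram matrix on the first half, and $\tilde E,\tilde\Sigma$ those on the second. The constants $\kappa_1,\dots,\kappa_5$ are chosen sufficiently large, in that order.

### 3.1 An interval governed by the $\ell_1$ norm

We first discard the covariates whose endogeneity is detectable. Under (M), keep
$$\hat A=\{j:|\hat Ev_jy|\le\kappa_1\delta\}.$$
Under (J), let $\mathcal B$ consist of all $b$ with $|b|_0\le s$ such that
$$|\hat Ex_j(y-\mathbf x^Tb)|\le\kappa_1\delta,\quad|\hat Ev_j(y-\mathbf x^Tb)|\le\kappa_1\delta\qquad\text{whenever }b_j\ne0.$$
Let $\bar b$ minimize $\hat E(y-\mathbf x^Tb)^2$ over $\mathcal B$. Take $\hat A$ to be the union of the supports of all $b\in\mathcal B$ with $\|b-\bar b\|_1\le1$.

In both cases, optimize over vectors supported on $\hat A$ to obtain
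$$\hat\beta\in\arg\min\{\|b\|_1:\|\hat E\mathbf x_{\hat A}(y-\mathbf x^Tb)\|_\infty\le\kappa_2\delta\},$$
$$\hat w\in\arg\min Q(w),\qquad Q(w)=\|w\|_1+s\|(\alpha-\hat\Sigma w)_{\hat A}\|_\infty.$$
The first program is the Dantzig selector of Candès and Tao (2007). Define
$$I_1=\alpha^T\hat\beta+\hat w^T\hat E\mathbf x(y-\mathbf x^T\hat\beta)\ \pm\ \kappa_3\delta Q(\hat w).$$

**Theorem 3.1.** *Let $P$ belong to $\mathcal P_J$ or $\mathcal P_M$, and use the corresponding $\hat A$. With probability at least $1-\gamma$,*
$$\|\hat\beta-\beta\|_2\le C\sqrt{\frac{s\log p}n},\qquad\theta\in I_1,\qquad|I_1|\le C\,\Gamma\sqrt{\frac{\log p}n}.$$

Under (M) the procedure needs only linear programming. Under (J) the screening step searches over supports.

### 3.2 An interval governed by the $\ell_{4/3}$ norm

The interval $I_1$ allows every retained covariate to be as endogenous as the screening step permits. Pooling the evidence across covariates can give a much smaller bias bound.

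Work under (M). Let $\tilde w$ minimize $\|w\|_1$ over vectors supported on $\hat A$, subject to
$$\|(\alpha-\hat\Sigma w)_{\hat A}\|_\infty\le\kappa_4\delta\|\alpha_{\hat A}\|_2.$$
Since $\hat\Sigma$ has rank at most $n$, we can choose a minimizer with $|\tilde w|_0\le n$. Set $\tilde w=0$ if the program is infeasible.

Let $Z$ be the vector with components $|\tilde w_j|^{1/3}v_jy$. Split the second half into two equal parts, and let $\hat U$ be the inner product of the averages of $Z$ over these parts. Put
$$\hat N=\|\tilde EZZ^T\|_F+\|\tilde w\|_{4/3}^{2/3},$$
$$R=s\delta\|(\alpha-\tilde\Sigma\tilde w)_{\hat A}\|_\infty+\sqrt{\frac{\tilde w^T\tilde\Sigma\tilde w}n}+\|\tilde w\|_{4/3}^{2/3}\sqrt{\max(\hat U,0)+\frac{\hat N}n},$$
$$I_2=\alpha^T\hat\beta+\tilde w^T\tilde E\mathbf x(y-\mathbf x^T\hat\beta)\ \pm\ \kappa_5R.$$
The three terms of $R$ bound the regularization bias, the sampling error and the endogeneity bias. Let $A_0=\{j:h_j=0\}$.

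**Theorem 3.2.** *(i) $I_2$ is honest on $\mathcal P_M$.*

*(ii) Let $P\in\mathcal P_M$ satisfy $|h_j|>2\kappa_1\delta$ for all $j\notin A_0$, and $|w(A_0)|_0\le s$. Suppose the largest eigenvalues of $\Sigma_{A_0A_0}$ and $E(y^2v_{A_0}v_{A_0}^T)$ are at most $K_1$. Then, with probability at least $1-\gamma$,*
$$|I_2|\le C\|w(A_0)\|_{4/3}/\sqrt n,$$
*where $C$ also depends on $K_1$.*

If $\mathbf x_{A_0}$ is Gaussian, the first eigenvalue bound in (ii) implies the second with a larger constant, by hypercontractivity and Schur's product inequality. The intersection $I_1\cap I_2$ has coverage at least $1-2\gamma$ and satisfies both length bounds.

## 4 Lower Bounds

Call $\Sigma$ *well-conditioned* if it has unit diagonal and eigenvalues in $[1/K,K]$. Let $\mathcal P(\Sigma)$ consist of the members of $\mathcal P_M$ with $\mathbf x\sim N(0,\Sigma)$. By Lemma 2.1, these are also the members of $\mathcal P_J$ with this design. The bounds below apply to all procedures, whatever their computational cost. In the first two, the procedure may know $\Sigma$.

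### 4.1 The cost of guarding against endogeneity

**Theorem 4.1.** *Let $\Sigma$ be well-conditioned and $|\Sigma^{-1}\alpha|_0\le s/2$. There is $P_0\in\mathcal P(\Sigma)$, under which $\epsilon$ is standard normal and independent of all covariates, such that every interval honest on $\mathcal P(\Sigma)$ satisfies*
$$P_0\big(|I|\ge c\|\Sigma^{-1}\alpha\|_{4/3}/\sqrt n\big)\ge0.7.$$

If $P\in\mathcal P(\Sigma)$ has $E(\epsilon\mid\mathbf x)=0$, then $A_0=\{1,\dots,p\}$ and $w(A_0)=\Sigma^{-1}\alpha$. Theorems 3.2 and 4.1 therefore match up to a constant on the exogenous submodel.

### 4.2 The minimax length for each design

**Theorem 4.2.** *Let $\Sigma$ be well-conditioned and $\alpha\in\mathbb R^p$ arbitrary, and put*
$$\rho=\frac{c\,\Gamma}{\sqrt n\,(1+\log s)^{5/2}}.$$
*Every estimator $\hat\theta$, and every interval $I$ honest on $\mathcal P(\Sigma)$, satisfy*
$$\sup_{P\in\mathcal P(\Sigma)}P(|\hat\theta-\theta|\ge\rho/2)\ge0.45,\qquad\sup_{P\in\mathcal P(\Sigma)}P(|I|\ge\rho)\ge0.7.\tag{4.1}$$

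This matches Theorem 3.1 up to the factor $\sqrt{\log p}\,(1+\log s)^{5/2}$.

### 4.3 The exact rate for one coefficient

**Theorem 4.3.** *Let $p\ge s^3$ and $\theta=\beta_1$. Then (4.1) holds with $\mathcal P(\Sigma)$ replaced by either $\mathcal P_J$ or $\mathcal P_M$, and with $\rho=c\sqrt{s\log p/n}$. It remains true on the subclass in which $(y,x_1,\mathbf x_S)$ is jointly Gaussian and $\epsilon$ is independent of $(x_1,\mathbf x_S)$.*

For $\alpha=e_1$ we have $\Gamma\le K\sqrt s$, so Theorem 3.1 attains this rate. The oracle in this subclass faces a textbook Gaussian regression. The entire loss comes from not knowing which other covariates belong in it.

## 5 A Treatment Effect: An Example

Let $s\ge4$ and $k=\lfloor s/2\rfloor-1$. Let $x_2,\dots,x_p,u$ be independent standard normals, and let the treatment be
$$x_1=\frac{x_2+\dots+x_{k+1}}{2\sqrt k}+\frac{\sqrt3}2u.$$
The eigenvalues of $\Sigma$ lie in $[1/2,3/2]$, and both the outcome and treatment equations are sparse. This is a favorable setting for double selection.

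**Corollary 5.1.** *For this design and $\theta=\beta_1$, an interval honest on $\mathcal P(\Sigma)$ has optimal length of order $s^{1/4}/\sqrt n$ on the exogenous submodel. Its minimax length is of order $\sqrt{s/n}$, up to logarithmic factors in $p$ and $s$. Both statements remain true if $E(\epsilon\mid x_1,\mathbf x_S)=0$ is known.*

Thus, for large $s$, an interval with the usual root-$n$ length on the exogenous submodel cannot be honest. No preliminary screening or testing of the controls can repair this while keeping that length.

## 6 Conclusion

Under our assumptions, endogenous unimportant covariates leave the rate for estimating $\beta$ unchanged, but they change the rate of honest inference. The oracle's $\ell_2$ norm becomes an $\ell_{4/3}$ norm when endogeneity is only a possibility, and an $\ell_1$ norm, up to logarithms, when it is present in its least favorable form.

We have not determined the exact logarithmic factors for each design. We also leave open the $\ell_{4/3}$ upper bound under (J) for asymmetric designs, and the case of endogenous important covariates. Our tuning constants are conservative and serve to establish rates.

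## A Proofs for Section 2

**Proof of Lemma 2.1.** Under (M), $S\subset A_0$ and $g_{A_0}=0$. Hence $\beta$ is the coefficient in the population regression of $y$ on $\mathbf x_{A_0}$, and $A_0$ is determined by the distribution.

Under (J), suppose $\beta$ and $\beta'$ are both valid. Applying (J) for each at the other shows that both errors are uncorrelated with the covariates in $S\cup S'$. So $\|\beta-\beta'\|_\Sigma=0$.

If $\mathbf x$ is symmetric, then $Ev_j\mathbf x=0$, and $Ev_j(y-\mathbf x^Tb)=h_j$ for every $b$. This gives $h_S=0$ and shows that (M) implies (J). For the converse, take $b=te_j$ and let $t\to Ex_jy$. Q.E.D.

## B Proofs for Section 3

We use Theorem 3.1 of Kuchibhotla and Chakrabortty (2022) in the following form. If $\|X\|_{L^q}\le Bq^3$ for all $q\ge1$, then for $t\ge1$ the mean of $m$ independent copies is within $CB(\sqrt{t/m}+t^3/m)$ of $EX$, with probability at least $1-2\exp(-t)$.

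Assumption 2.1 gives $\|\epsilon\|_{\psi_1}\le C$. By (2.1) and a union bound, there is an event $\mathcal E$ of probability at least $1-\gamma/2$ on which, in both halves and for all $j,l$, the averages of
$$x_jx_l,\quad v_jx_l,\quad x_j\epsilon,\quad v_j\epsilon,\quad v_jy,\quad x_j\mathbf x^Tw(A_0)/\|w(A_0)\|_\Sigma$$
are within $\kappa_1\delta$ of their expectations. The last variable is omitted if $w(A_0)=0$. Condition (2.1) also makes $s\delta$ as small as needed, and gives $s\delta^2\le n^{-1/2}$.

**Lemma B.1.** *On $\mathcal E$, $S\subset\hat A$ and $\|\hat E\mathbf x_{\hat A}\epsilon\|_\infty\le\kappa_2\delta$.*

*Proof.* It suffices to show that $S\subset\hat A$ and $|g_j|\le C\delta$ on $\hat A$. Under (M) this is immediate.

Under (J), we have $\beta\in\mathcal B$. For any $b\in\mathcal B$, each population moment in (J) is at most $\kappa_1\delta(2+\|b-\beta\|_1)$ in absolute value. Therefore
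$$\max_{j:b_j\ne0}|g_j|\le C\delta(1+\|b-\beta\|_1).\tag{B.1}$$
Put $\Delta=\bar b-\beta$, so that $|\Delta|_0\le2s$. Minimality gives $\Delta^T\hat\Sigma\Delta\le2\Delta^T\hat E\mathbf x\epsilon$. With (B.1) and $g_S=0$, this yields
$$\|\Delta\|_1^2\le2sK\|\Delta\|_\Sigma^2\le Cs\delta(\|\Delta\|_1+\|\Delta\|_1^2).$$
Hence $\|\Delta\|_1\le1$, so $S\subset\hat A$. Every $b$ in the definition of $\hat A$ has $\|b-\beta\|_1\le2$, and (B.1) finishes the proof. Q.E.D.

**Lemma B.2.** *Let $u$ be supported on $A$, with $|u|_0\le s$ and $\|(a-\hat\Sigma u)_A\|_\infty\le\lambda$. Let $\hat u$ have the least $\ell_1$ norm among vectors supported on $A$ that satisfy this last inequality. On $\mathcal E$,*
$$\|\hat u-u\|_1\le Cs\lambda,\qquad\|\hat u-u\|_\Sigma\le C\sqrt s\lambda.$$

*Proof.* Put $\Delta=\hat u-u$. Since $\|\hat u\|_1\le\|u\|_1$, we have $\|\Delta\|_1\le2\sqrt{Ks}\|\Delta\|_\Sigma$. Also $\|\Delta\|_\Sigma^2\le2\lambda\|\Delta\|_1+\kappa_1\delta\|\Delta\|_1^2$, and the last term is at most $\|\Delta\|_\Sigma^2/2$. Q.E.D.

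**Lemma B.3.** *Let $J\subset A$ and $|J|<s\le|A|$. Let $T$ maximize $a_T^T\Sigma_{TT}^{-1}a_T$ subject to $J\subset T\subset A$ and $|T|=s$, and put $u=\Sigma_{TT}^{-1}a_T$. Then*
$$\|(a-\Sigma u)_A\|_\infty\le2\min_{j\in T\setminus J}|u_j|.$$

*Proof.* The vector $u$ maximizes $2a^Tu-u^T\Sigma u$ over all the allowed supports, and $r=a-\Sigma u$ vanishes on $T$. Take $j\in T\setminus J$ and $l\in A\setminus T$. Replacing $u$ by $u-u_je_j+te_l$ changes the objective by at least $2tr_l-2t^2-2u_j^2$. This cannot be positive. Take $t=r_l/2$. Q.E.D.

### B.1 Proof of Theorem 3.1

Work on $\mathcal E$. Lemmas B.1 and B.2 give $\|\hat\beta-\beta\|_1\le Cs\delta$ and $\|\hat\beta-\beta\|_2\le C\sqrt s\delta$. The center of $I_1$ differs from $\theta$ by
$$(\alpha-\hat\Sigma\hat w)^T(\hat\beta-\beta)+\hat w^T\hat E\mathbf x\epsilon.$$
Both $\hat\beta-\beta$ and $\hat w$ are supported on $\hat A$, so this is at most $C\delta Q(\hat w)$ in absolute value. Hence $\theta\in I_1$.

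If $|\hat A|\le s$, take $T=\hat A$. Otherwise take $T$ from Lemma B.3 with $a=\alpha$, $A=\hat A$ and $J=\emptyset$. In both cases $\|(\alpha-\Sigma w(T))_{\hat A}\|_\infty\le2\Gamma/s$. Therefore
$$Q(\hat w)\le Q(w(T))\le(3+\kappa_1s\delta)\Gamma\le4\Gamma.$$
Q.E.D.

### B.2 Proof of Theorem 3.2

Condition on the first half. Write $w=\tilde w$, $\mu=EZ$ and $N=\|EZZ^T\|_F$. The center of $I_2$ differs from $\theta$ by
$$(\alpha-\tilde\Sigma w)^T(\hat\beta-\beta)+(\tilde E-E)(w^T\mathbf x\,\epsilon)+w^Tg.\tag{B.2}$$
By (M) and the Cauchy–Schwarz inequality,
$$|w^Tg|\le\tau\sum_j|w_j||h_j|\le\tau\|w\|_{4/3}^{2/3}\|\mu\|_2.\tag{B.3}$$

The two averages defining $\hat U$ are independent. Thus $E\hat U=\|\mu\|_2^2$ and $\operatorname{Var}(\hat U)\le C(\|\mu\|_2^2N/n+N^2/n^2)$. Since $|w|_0\le n$,
$$E\|\tilde EZZ^T-EZZ^T\|_F^2\le\frac Cn\Big(\sum_j|w_j|^{2/3}\Big)^2\le C\|w\|_{4/3}^{4/3}.$$
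By Chebyshev's inequality, the following hold together with probability at least $1-\gamma/2$:
$$|\hat U-\|\mu\|_2^2|\le\tfrac12\|\mu\|_2^2+CN/n,\qquad\big|\|\tilde EZZ^T\|_F-N\big|\le C\|w\|_{4/3}^{2/3},$$
$$|(\tilde E-E)(w^T\mathbf x\,\epsilon)|\le C\|w\|_\Sigma/\sqrt n,\qquad\tfrac12\|w\|_\Sigma^2\le w^T\tilde\Sigma w\le2\|w\|_\Sigma^2.$$
Intersect this event with $\mathcal E$. Then $\|\mu\|_2^2\le2\max(\hat U,0)+C\hat N/n$. By (B.3) and $\|\hat\beta-\beta\|_1\le Cs\delta$, expression (B.2) is at most $CR$ in absolute value. This proves (i).

For (ii), we have $\hat A=A_0$ on $\mathcal E$, so $\mu=0$. Put $w^0=w(A_0)$. It is feasible for the program defining $\tilde w$, because $\|w^0\|_\Sigma\le\sqrt K\|\alpha_{A_0}\|_2$. Since $\|\alpha_{A_0}\|_2\le K_1\|w^0\|_2$, Lemma B.2 gives
$$\|w-w^0\|_1\le Cs\delta\|w^0\|_2\le C\|w^0\|_2.$$
It follows that $\|w\|_{4/3}\le C\|w^0\|_{4/3}$ and $\|w\|_\Sigma\le C\|w^0\|_2$. Writing $w=w^0+(w-w^0)$ in $(\hat\Sigma-\tilde\Sigma)w$ also gives
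$$\|(\alpha-\tilde\Sigma w)_{A_0}\|_\infty\le C\delta\|w^0\|_2.$$
So the first two terms of $R$ are at most $C\|w^0\|_2/\sqrt n$.

Finally, with $V=E(y^2v_{A_0}v_{A_0}^T)$,
$$N^2=\sum_{j,l}|w_j|^{2/3}|w_l|^{2/3}V_{jl}^2\le\sum_j|w_j|^{4/3}\sum_lV_{jl}^2\le K_1^2\|w\|_{4/3}^{4/3}.$$
The third term of $R$ is therefore at most $C\|w\|_{4/3}/\sqrt n$. Q.E.D.

## C Proofs for Sections 4 and 5

### C.1 Preliminary results

**Lemma C.1.** *Suppose two priors on a class $\mathcal P$ place $\theta$ on opposite sides of a gap of length $\rho$. Suppose their mixture distributions for the sample are within $0.1$ in total variation. Then (4.1) holds for $\mathcal P$. Moreover, every honest interval has length at least $\rho$ with probability at least $0.7$ under either mixture.*

*Proof.* Comparing an estimator with the midpoint of the gap gives a test, and its two error probabilities sum to at least $0.9$. Under either mixture, an honest interval meets that mixture's side of the gap with probability at least $0.9$. It meets the other side with probability at least $0.8$. Q.E.D.

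Let $\Sigma$ be well-conditioned, $\mathbf x\sim N(0,\Sigma)$ and $\Theta=\Sigma^{-1}$. The variable $\xi_j=(\Theta\mathbf x)_j/\sqrt{\Theta_{jj}}$ is standard normal and independent of $\mathbf x_{-j}$. Moreover, $x_j-\xi_j/\sqrt{\Theta_{jj}}$ is a linear function of $\mathbf x_{-j}$. Define
$$\phi_j=\Theta_{jj}\{1-\exp(1/2)\cos\xi_j\}.$$
Since $E\cos\xi_j=\exp(-1/2)$ and $E\xi_j^2\cos\xi_j=0$,
$$|\phi_j|\le3K,\quad E(\phi_j\mid\mathbf x_{-j})=0,\quad E\mathbf x\phi_j=0,\quad Ev_l\phi_j=1\{l=j\}.\tag{C.1}$$
The sum $\sum_jh_j\phi_j$ is $2K\|h\|_2$-Lipschitz in $\Sigma^{-1/2}\mathbf x$. The Gaussian Poincaré inequality therefore gives $\lambda_{\max}(E\phi\phi^T)\le4K^2$.

Let $P_{b,h}$ be the distribution given by
$$y=\mathbf x^Tb+\sum_jh_j\phi_j+\zeta,$$
where $\zeta\sim N(0,1)$ is independent of $\mathbf x$. By (C.1), $Ev_jy=h_j$, in agreement with our earlier notation. Let $\Phi$ be the $n\times p$ matrix of sample values of the $\phi_j$.

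**Lemma C.2.** *Let $\|b\|_2,\|h\|_2\le1/K$. Let $\beta$ be supported on a set $T\subset\{j:h_j=0\}$ with $|T|\le s$. If $g=\Sigma(b-\beta)$ satisfies $|g_j|\le\tau|h_j|$ for all $j$, then $P_{b,h}\in\mathcal P(\Sigma)$ with coefficient $\beta$, and $E(\epsilon\mid\mathbf x_T)=0$.*

*Proof.* Since $g_T=0$, the variable $\mathbf x^T(b-\beta)$ is independent of $\mathbf x_T$. Then (C.1) gives $E(\epsilon\mid\mathbf x_T)=0$ and $E\mathbf x\epsilon=g$, so (M) holds. Finally, $y$ is a centered 4-Lipschitz function of a standard Gaussian vector, so $\|y\|_{\psi_1}\le K$. Q.E.D.

### C.2 Proof of Theorem 4.1

Let $w=\Sigma^{-1}\alpha\ne0$ and $J=\operatorname{supp}(w)$. For a small constant $c_1$, put
$$a_j=\frac{c_1}{\sqrt n}\,\frac{\operatorname{sign}(w_j)|w_j|^{1/3}}{\|w\|_{4/3}^{1/3}}.$$
Then
$$\|a\|_4=c_1/\sqrt n,\qquad\|a\|_2^4\le s\|a\|_4^4,\qquad w^Ta=c_1\|w\|_{4/3}/\sqrt n.$$
Apply Lemma B.3 with $A=\{1,\dots,p\}$. Let $b=\Sigma_{TT}^{-1}a_T$ and $g=\Sigma b$. Then $g_T=a_T$ and $\|b\|_2+\|g\|_2\le C\|a\|_2$. Because $|T\setminus J|\ge s/2$, we also have $|g_l|\le C\|a\|_2/\sqrt s$ for $l\notin T$. Hence
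$$\|g\|_4^4\le\|a\|_4^4+C\|a\|_2^4/s\le Cc_1^4/n^2.$$

Take $P_0=P_{b,0}$, under which $\theta=\alpha^Tb=w^Tg=w^Ta$. For the second prior, take $P_{b,h}$ with $h=D\sigma$, where $D=\operatorname{diag}(g)/\tau$ and $\sigma$ is a vector of independent random signs. By Lemma C.2, each of these distributions lies in $\mathcal P(\Sigma)$ and has $\beta=0$.

Put $G=D\Phi^T\Phi D$. Given the design, one plus the chi-square divergence from $P_0$ equals $E_{\sigma,\sigma'}\exp(\sigma^TG\sigma')$, with $\sigma'$ an independent copy of $\sigma$. Apply $\cosh t\le\exp(t^2/2)$ to each sign vector. If $\|G\|_F^2\le1/2$, this gives the bound
$$\det(I-G^2)^{-1/2}\le\exp(\|G\|_F^2).$$
Averaging over the design,
$$E\|G\|_F^2\le Cn^2\sum_{j,l}g_j^2g_l^2(E\phi_j\phi_l)^2+Cn\|g\|_2^4\le Cc_1^4(1+s/n).$$
By Markov's inequality, the total variation distance is at most $0.1$ when $c_1$ is small. Apply Lemma C.1. Q.E.D.

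### C.3 Proof of Theorem 4.2

**Lemma C.3.** *Let $L\ge1$ be an integer, $0<\varepsilon\le1/4$ and $F=\{t:\varepsilon/L\le|t|\le1\}$. There are probability measures $\nu_1$ on $F$ and $\nu_0$ on $F\cup\{0\}$ with the same first $L$ moments and with $\nu_0(F)\le2\varepsilon$.*

*Proof.* Let $f$ be a polynomial of degree at most $L$ with $|f|\le1$ on $F$, and let $m=\max_{[-1,1]}|f|$. Bernstein's inequality $|f'(t)|\le Lm/\sqrt{1-t^2}$ gives $m\le1+2\varepsilon m$. Hence $|f(0)|\le1+4\varepsilon$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $F$ with $|\mu|(F)\le1+4\varepsilon$ and $\int f\,d\mu=f(0)$ for all polynomials of degree at most $L$. In particular $\mu(F)=1$, so $\mu_-(F)\le2\varepsilon$. Let $\nu_1$ be $\mu_+$, and let $\nu_0$ be $\mu_-$ plus a unit mass at zero, both divided by $\mu_+(F)$. Q.E.D.

The next lemma lets us make a random set of covariates endogenous while keeping each of them only weakly so. Put $\ell=1+\log s$.

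**Lemma C.4.** *There are $c_2,M>0$, depending only on $K$, with the following property. Let $|U|=k\le s$, and let $\Omega$ be a symmetric matrix indexed by $U$, with eigenvalues in $[1/K,K]$ and*
$$\max_j\sum_{l\ne j}\Omega_{jl}^2\le c_2/\ell.\tag{C.2}$$
*Let $\|a\|_\infty\le1$, and for $B\subset U$ let $q^B=\Omega_{BB}^{-1}a_B$, extended by zeros. For any $p_0,p_1\in[0,1]$ there is $\pi\in[0,1]^U$ such that:*

*(i) $\pi_j=1$ for at least $k/2$ indices;*

*(ii) for $i=0,1$, if $B$ contains each $j$ independently with probability $\pi_jp_i$, then $P(\|q^B\|_\infty\le M)\ge0.99$.*

*Proof.* Define $Y_j(B)=q_j^{B\cup\{j\}}$. For $j\notin B$, block inversion gives
$$q^{B\cup\{j\}}=q^B+Y_j(B)\,(e_j-\Omega_{BB}^{-1}\Omega_{Bj}),\qquad Y_j(B)=\frac{a_j-(\Omega q^B)_j}{\Omega_{jj}-\Omega_{jB}\Omega_{BB}^{-1}\Omega_{Bj}}.\tag{C.3}$$
The denominator lies in $[1/K,K]$, and $\|q^B\|_2\le K\sqrt k$. Thus $\sum_{j\in U}Y_j(B)^2\le C_1k$ for every $B$, with $C_1$ depending only on $K$.

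*Step 1: means.* Let $E_i$ denote expectation under the $i$th distribution of $B$, and set $m_j(\pi)=\max_i|E_iY_j|$. These functions are continuous in $\pi$, and $\sum_jm_j^2\le2C_1k$. Put $M_0=2\sqrt{C_1}$. Brouwer's theorem gives a solution of
$$\pi_j=\min\{1,\max(0,\,2-m_j(\pi)/M_0)\},\qquad j\in U.$$
At most $k/2$ indices have $m_j>M_0$, which proves (i). Also $m_j\le2M_0$ on $U'=\{j:\pi_j>0\}$, and $B\subset U'$ almost surely.

*Step 2: influence of one index.* Put $\chi=\sqrt{c_2/\ell}$. Fix $j\in U'$, and write $B'=B\cup\{j\}$ and $r=\Omega_{B'B'}^{-1}e_j$. By (C.2), $\|r-e_j/\Omega_{jj}\|_2\le K^2\chi$. For $l\ne j$, let
$$D_l=Y_j(B\cup\{l\})-Y_j(B\setminus\{l\}).$$
Formula (C.3) gives $D_l=d_lY_l(B')$. Here $d_l=-r^T\Omega_{B'l}$ if $l\notin B'$, and $|d_l|\le K|r_l|$ if $l\in B'$. The bound on $r$ and (C.2) imply $\sum_{l\ne j}d_l^2\le C\chi^2$.

Let $Y^*=\max_{l\in U'}|Y_l(B)|$. For small $c_2$ we have $|d_l|\le1/2$, so for $l\in U'\setminus\{j\}$,
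$$|Y_j(B\cup\{l\})|\le Y^*+\tfrac12|Y_l(B\cup\{j\})|.$$
The same holds with $j$ and $l$ exchanged. Hence $|Y_l(B')|\le2Y^*$, and
$$\sum_{l\in U'\setminus\{j\}}D_l^2\le C\chi^2(Y^*)^2.$$

*Step 3: concentration.* Theorem 2 of Boucheron, Bousquet, Lugosi and Massart (2005) implies the following. If a function $Y$ of independent binary variables has coordinate differences $D_l$, then for $t\ge2$,
$$\|Y-EY\|_{L^t}\le C\sqrt t\,\Big\|\Big(\sum_lD_l^2\Big)^{1/2}\Big\|_{L^t},$$
with an absolute constant $C$. Take $t=2\ell$, so that $k^{1/t}\le2$. Under either distribution of $B$,
$$\|Y^*\|_{L^t}\le2\max_{j\in U'}\|Y_j\|_{L^t}\le4M_0+C\sqrt{c_2}\,\|Y^*\|_{L^t}.$$
For small $c_2$ this gives $\|Y^*\|_{L^t}\le8M_0$. Since $\|q^B\|_\infty\le Y^*$, Markov's inequality proves (ii) with $M=800M_0$. Q.E.D.

**Proof of Theorem 4.2.** Assume $\Gamma>0$. Let $T$ attain the maximum defining $\Gamma$, and write $w=w(T)$ and $\Omega=\Sigma_{TT}^{-1}$.

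*Step 1: choice of covariates.* Components with $|w_j|<\Gamma/(2s)$ contribute at most $\Gamma/2$ to $\|w\|_1$. The others fall into $O(\ell)$ dyadic ranges. So there are $\omega>0$ and $U_0\subset T$ with $\omega\le|w_j|\le2\omega$ on $U_0$ and $\omega|U_0|\ge c\Gamma/\ell$.

Following Lovász (1966), partition $U_0$ into $\lceil K^2\ell/c_2\rceil$ possibly empty classes so as to minimize the sum of $\Omega_{jl}^2$ over pairs in the same class. Each row of $\Omega$ has squared norm at most $K^2$, and moving an index cannot lower the sum. Therefore every class satisfies (C.2). Let $U$ be the largest class and $k=|U|$. Then $\omega k\ge c\Gamma/\ell^2$. Put $a=w_U/(2\omega)$, extended by zeros.

*Step 2: the priors.* Set
$$L=\lceil\log_2(100s)\rceil,\qquad\varepsilon=\frac1{3200K^2},\qquad H=\frac{\sqrt L}{12K\sqrt n},\qquad\eta=\frac{\tau\varepsilon H}{LM}.$$
Take $\nu_0,\nu_1$ from Lemma C.3. Take $\pi$ from Lemma C.4, applied to $\Omega_{UU}$ with $p_i=\nu_i(F)$. Under prior $i$, draw $P_{b,h}$ with $b=\eta a$ and $h$ chosen as follows.

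- For $j\in U$, independently, $h_j/H$ is drawn from $\nu_i$ with probability $\pi_j$, and is zero otherwise.
- For $j\in T\setminus U$, $h_j=0$.
- For $j\notin T$, $h_j=\eta K^2\sqrt s\,\|\Sigma_{jT}\|_2/\tau$.

We have $\|b\|_2^2+\|h\|_2^2\le Cs^2/n\le K^{-2}$, by (2.1) and $\sum_j\|\Sigma_{jT}\|_2^2\le K^2s$.

Let $B=\{j\in U:h_j\ne0\}$. Define $\beta_T=\eta(a_T-\Omega q^B)$, and $\beta=0$ outside $T$. Then $\beta_B=0$, so $\beta$ is supported on $T\setminus B$, where $h$ vanishes.

The vector $g=\Sigma(b-\beta)$ satisfies $g_T=\eta q^B$. Outside $T$ it satisfies $|g_j|\le\tau|h_j|$, because $\|\Omega q^B\|_2\le K^2\sqrt s$. If $\|q^B\|_\infty\le M$, then for $j\in B$,
$$|g_j|\le\eta M=\tau\varepsilon H/L\le\tau|h_j|.$$
By Lemmas C.2 and C.4, under either prior $P_{b,h}$ belongs to $\mathcal P(\Sigma)$ with coefficient $\beta$, with probability at least $0.99$.

*Step 3: separation.* We have
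$$\theta=\eta\alpha^Ta-2\omega\eta\,a_B^T\Omega_{BB}^{-1}a_B,\qquad\frac{|B|}{4K}\le a_B^T\Omega_{BB}^{-1}a_B\le K|B|.$$
Under prior 1, $|B|\ge k/2$. Under prior 0, Markov's inequality gives $|B|\le200\varepsilon k=k/(16K^2)$ with probability at least $0.99$. On these events the values of $\theta$ are separated by at least
$$\frac{\omega\eta k}{8K}\ge\frac{c\,\Gamma}{\sqrt n\,\ell^{5/2}}.$$

*Step 4: total variation.* Pass from one prior to the other by changing the distribution of one $h_j$ at a time. Condition on the design and on the other components of $h$. A sufficient statistic is then distributed as $N(h_j\|\Phi e_j\|_2,1)$. Its mean is at most $\sqrt L/4$ in absolute value, and has the same first $L$ moments under both priors.

Expand the two mixture densities in Hermite polynomials relative to $N(0,1)$. By Cauchy–Schwarz, their total variation distance is at most
$$\Big(\sum_{m>L}\frac{(L/16)^m}{m!}\Big)^{1/2}\le2^{-L}.$$
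Summing over $j\in U$ gives at most $0.01$. Conditioning the priors on the events of Steps 2 and 3 adds at most $0.03$. Apply Lemma C.1. Q.E.D.

### C.4 Proof of Theorem 4.3

Let $k=s-1$, $\mu=c_3\delta$ with $c_3$ small, and $b=\mu/(1-\mu^2+k\mu^2)$. Then $\mu/2\le b\le\mu$. Let $f,u,r$ be independent standard normals. For $R\subset\{2,\dots,p\}$, draw $z_2,\dots,z_p$ independently given $(f,u,r)$, with
$$z_j\sim N(\mu r,\,1-\mu^2)\quad(j\in R),\qquad z_j\sim N\big(0,\,1+(\mu/\tau)\operatorname{sign}r\big)\quad(j\notin R).$$
Let $P_R$ be the distribution of
$$y=b\sqrt k\,f+r,\qquad x_1=\frac{f+u}{\sqrt2},\qquad x_j=\frac{f/\sqrt k+z_j}{\sqrt{1+1/k}}\quad(j\ge2).$$
The covariates are standardized, and $\lambda_{\min}(\Sigma)\ge1/4$. Each linear combination of them is a sum of two uncorrelated terms: a Gaussian, and a Gaussian times a random factor in $[1/2,2]$. So the tail conditions hold.

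Suppose $|R|=k$. Then $b\sum_{j\in R}z_j$ is the regression of $r$ on $z_R$. Hence $\epsilon=r-b\sum_{j\in R}z_j$ is independent of $(f,u,z_R)$, and (1.1) holds with $S=R$ and $\beta_1=0$. Here $g=0$, and $h_S=0$ by joint normality. Both (J) and (M) hold.

Suppose $R=\emptyset$. Then (1.1) holds with $S=\{1\}$, $\beta_1=b\sqrt{k/2}$ and $\epsilon=r+b\sqrt k(f-u)/2$. We have $g_1=h_1=0$, and for $j\ge2$,
$$g_j=\frac b{2\sqrt{1+1/k}},\qquad h_j=\frac{\mu E|r|}{\tau(1+1/k)}.$$
Since $E|r|>1/\sqrt2$, condition (M) holds. The design is symmetric, so (J) holds too.

Now compare $P_\emptyset$ with the uniform mixture over $|R|=k$. We may reveal $(f,u,r,z)$, of which the data are a fixed function. For normal densities,
$$\int\frac{N(m,t_1)^2}{N(0,t_0)}=\{1-(1-t_1/t_0)^2\}^{-1/2}\exp\Big(\frac{m^2}{2t_0-t_1}\Big).$$
For our two conditional distributions of $z_j$, this is at most $\exp(C\mu^2+2\mu^2r^2)$. Since $k\mu^2$ is small, we can integrate over $r$. The sample likelihood ratios $\Lambda_R$ then satisfy
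$$E_\emptyset\Lambda_R\Lambda_{R'}\le\exp(Cn\mu^2|R\cap R'|).$$
The hypergeometric moment generating function is bounded by the binomial one. Using $p\ge s^3$, one plus the chi-square divergence is therefore at most
$$\exp\Big\{\frac{k^2}{p-1}\big(p^{Cc_3^2}-1\big)\Big\}\le\exp\big\{2p^{-1/3}(p^{Cc_3^2}-1)\big\}.$$
This tends to one, uniformly in $p$, as $c_3\to0$. Lemma C.1 applies with $\rho=b\sqrt{k/2}\ge c\sqrt s\,\delta$. Q.E.D.

### C.5 Proof of Corollary 5.1

The vector $\Sigma^{-1}e_1$ has first component $4/3$, then $k$ components equal to $-2/(3\sqrt k)$, and zeros elsewhere. So $\|\Sigma^{-1}e_1\|_{4/3}\asymp s^{1/4}$ and $\Gamma\asymp\sqrt s$. These orders are unchanged if the first component is deleted. Theorems 3.1, 3.2, 4.1 and 4.2 give the first two statements.

For the last statement, set $a_1=0$ in Section C.2, and choose $U_0\subset T\setminus\{1\}$ in Section C.3. In both constructions $1\in T$ and $h_1=g_1=0$. Lemma C.2, applied with the sets $\{1\}$ and $T\setminus B$ respectively, gives $E(\epsilon\mid x_1,\mathbf x_S)=0$. Q.E.D.
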